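# Optimal Column Sparsity for Compressed Sensing with Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model can replace sparsity as the prior in compressed sensing. The known optimal measurement bounds for such models use dense matrices, whereas sparse vectors can be recovered from matrices with logarithmically many nonzeros per column. We show that density is unnecessary.

Let $S\subseteq\mathbb R^n$ be a closed set of doubling dimension at most $H$, where $\log n\le H\le n$. We give a random matrix, independent of $S$, with $O(H/\epsilon)$ rows and $O(\log(en/H))$ nonzeros per column. It allows each fixed $x$ to be recovered to error $(1+\epsilon)\operatorname{dist}(x,S)$ with probability $3/4$. With $s$ nonzeros per column, $O(H/\epsilon)\cdot(n/H)^{O(1/s)}$ rows suffice. For constant $\epsilon$ and worst-case $S$, this trade-off is tight up to the constants, including the one in the exponent.

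The main step is a converse to the theorem of Kamath, Karmalkar and Price that generative models contain sparsity: after a least-squares fit to the model, what remains is an ordinary sparse recovery problem. Our decoder is not efficient in general. Given exact projections onto $S$, a variant runs in nearly linear time, with a constant approximation factor, additive error $\delta\|x\|$ and column sparsity $O(\log n\log\frac1\delta)$.

## 1 Introduction

A compressed sensing scheme estimates a signal $x\in\mathbb R^n$ from $Ax$, where $A$ has $m\ll n$ rows. The matrix has two basic costs. One is $m$. The other is its *column sparsity*, the largest number of nonzeros in a column. This counts the counters changed by a streaming update, or the pools among which a genetic sample is divided.

Prior knowledge is described by a set $S\subseteq\mathbb R^n$. For each fixed $x$, we want an estimate $\hat x$, not necessarily in $S$, such that with probability $3/4$,

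$$\|x-\hat x\|\le C\operatorname{dist}(x,S).\tag{1}$$

Norms and distances are Euclidean unless marked otherwise.

When $S$ is the set of $k$-sparse vectors, both costs can be small. Following Count-Sketch [CCF02], Nakos and Song [NS19] achieved $C=1+\epsilon$ with $O(\frac k\epsilon\log\frac nk)$ rows and column sparsity $O(\log\frac nk)$. This number of rows is optimal for $\epsilon>\sqrt{k\log n/n}$ [PW11].

Bora et al. [BJPD17] took $S$ to be the range of a generative model $G:\mathbb R^k\to\mathbb R^n$. For a ReLU network of depth $d$ and width $W\ge n$, they obtained (1) from $O(kd\log W)$ dense Gaussian rows. For an $L$-Lipschitz model on a ball of radius $r$, they used $O(k\log\frac{Lr}\delta)$ rows and incurred an additive error $\delta$. Kamath, Karmalkar and Price [KKP20] proved the latter bound tight; see also [LS19]. They also built a two-layer ReLU network of width $O(n)$, with $O(k)$ inputs, whose range contains every $k$-sparse vector.

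That network suggests that the generality has a price. The usual route to (1) is to show that $A$ approximately preserves all distances in $S$. For the network of [KKP20], this forces the restricted isometry property. With $O(k\log\frac nk)$ rows and $k\le n/\operatorname{polylog}n$, that property requires column sparsity $\Omega(m)$ [NN13]. Accordingly, the general theory of sparse embeddings [BDN15] gives column sparsity $\tilde O(\log M)$ for a union of $M$ subspaces. This is $\tilde O(kd)$ for a network, and it improves only under further assumptions such as incoherence.

Our main theorem says that there is no such price. Every model can be sensed with $O(H/\epsilon)$ rows and column sparsity $O(\log\frac{en}H)$, where $H\in[\log n,n]$ bounds its doubling dimension. No incoherence is assumed. In particular, we obtain the following.

| Model | $H$ | Error |
|---|---|---|
| ReLU network, arbitrary weights | $O(kd\log W)$ | $(1+\epsilon)\operatorname{dist}(x,S)$ |
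| $L$-Lipschitz model | $O(k\log(2+\frac{Lr}\delta)+\log n)$ | $(1+\epsilon)\operatorname{dist}(x,S)+\delta$ |
| Union of $M$ subspaces of dimension $k$ | $O(k+\log M+\log n)$ | $(1+\epsilon)\operatorname{dist}(x,S)$ |

We also determine the cost of even sparser columns. For constant $\epsilon$ and column sparsity $s$, the worst-case number of rows is

$$m=\Theta(H)\cdot(n/H)^{\Theta(1/s)}.\tag{2}$$

The lower bound holds for every distribution of matrices and every decoder. For $k\le n^{0.9}$, the network of [KKP20] attains it.

The upper bound comes from reversing the reduction of [KKP20]. We run the least-squares decoder of [BJPD17] on a sparse matrix. We do not show that its error is small. We show that its error is *nearly sparse*, whatever the model, so that ordinary sparse recovery can remove it.

Doubling dimension was connected to sketching with dense matrices in [IN07, BIP+16]. Sparse matrices for models defined by families of supports were studied in [IR13], in the $\ell_1$ norm. Outputs of the form "generated vector plus sparse vector" appear in [DGE18]. There the sparse part models the signal, whereas here it corrects the decoder.

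## 2 Proof overview

Throughout, $n\ge3$, logarithms are natural, and $S$ is nonempty and closed. A set is *$r$-separated* if its points are at distance at least $r$ from each other.

We write $\dim(S)\le H$ if, for all $R\ge r>0$, every $r$-separated subset of $S$ inside a ball of radius $R$ has at most $(3R/r)^H$ points. The least such $H$ is the doubling dimension, up to a constant factor.

By a volume argument, a subset of a union of $M$ affine $k$-dimensional subspaces has dimension at most $k+\log_3M$. This gives the table above. A ReLU network has at most $(W+1)^{kd}$ affine pieces, and the range of a Lipschitz model has a $\delta$-net of size $(1+2Lr/\delta)^k$.

### 2.1 Reduction to sparse recovery

Given $1\le H\le n$ and an integer $s\ge1$, put

$$t=\lceil H/s\rceil,\qquad \Lambda=2(en/t)^{1/s}.$$

Then

$$H\le st\le H+s,\qquad \Lambda^s\ge en/t,\qquad 2\le\Lambda\le 2e(n/H)^{1/s}.\tag{3}$$

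We write $a\lesssim b$ if $a\le\Lambda^{c}b$ for an absolute constant $c$. For $s\ge\log(en/H)$ this simply means $a=O(b)$. Let $\tau(v)$ be the Euclidean norm of $v$ after its $t$ largest coordinates in magnitude are deleted.

Our matrix is an expander with random weights. The largest $t$ coordinates of a vector may meet too few weights to be reliably visible. Its tail, however, is visible except with probability exponentially small in $st\ge H$, and this pays for a union bound over the model. The split is in the spirit of the compressible and incompressible vectors of [RV08].

**Theorem 2.1.** *There is a distribution on matrices $A$, with $\lesssim st$ rows and column sparsity $16s$, such that the following holds for every $S$ with $\dim(S)\le H$ and every $x$. With probability at least $0.98$, the minimum of $\|A(x-u)\|$ over $u\in S$ is attained, and every $x_1\in S$ that comes within a factor $2$ of it satisfies*

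$$\tau(x-x_1)\lesssim\operatorname{dist}(x,S),\qquad \|x-x_1\|_1\lesssim\sqrt n\operatorname{dist}(x,S).$$

Take any $t$-sparse recovery scheme with factor $C$ and an independent matrix $A'$. Running it on $A'x-A'x_1$ and adding $x_1$ achieves (1) for $S$ with factor $\lesssim C$. The measurements are nonadaptive.

### 2.2 From a constant factor to $1+\epsilon$

We use Count-Sketch for the sparse correction, because it also makes the residual nearly flat. Inner products with a flat vector can be estimated with small variance from very sparse rows. We use these estimates to compare pairs of points of $S$, and output an average of the candidates.

**Theorem 2.2.** *Let $\log n\le H\le n$, let $s\ge1$ be an integer, and let $\epsilon\in(0,1]$. There is a distribution on matrices with column sparsity at most $s$ and*

$$m=O(H/\epsilon)\cdot(n/H)^{O(1/s)}$$

*rows such that, for every $S$ with $\dim(S)\le H$, some decoder achieves (1) with $C=1+\epsilon$.*

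### 2.3 Lower bound for sparse matrices

A $k$-sparse signal touches at most $ks$ rows. Nachin [Nac10] counted these row sets to bound the sparsity of matrices with the $\ell_1$ restricted isometry property. We combine his idea with the Gaussian channel method of [PW11] to handle arbitrary schemes.

**Theorem 2.3.** *Let $n\ge64k$ and $C\ge1$, and suppose $S$ contains all $k$-sparse vectors. If a distribution on $m\times n$ matrices of column sparsity at most $s$ admits a decoder achieving (1), then*

$$m=\Omega\big(C^{-2}k\log(n/k)\cdot(n/k)^{1/(80s)}\big).$$

The $k$-sparse vectors have dimension at most $k+\log_3\binom nk$. For large $n$, choosing the largest $k\le n/64$ for which this is at most $H$ proves the lower bound in (2).

### 2.4 Fast decoding

The decoders above search over $S$. A common assumption in algorithmic work, such as [SH18], is that one can project onto $S$. It need not hold for an arbitrary network. When it does, we can alternate sparse corrections with clipped gradient steps.

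**Theorem 2.4.** *Let $1\le H\le n$ and $\delta\in(0,1/2)$. There is a distribution on matrices with $O(H+\log n\log\frac1\delta)$ rows and column sparsity $O(\log n\log\frac1\delta)$, and a decoder, with the following property. For every $S$ with $\dim(S)\le H$ and every $x$, with probability $3/4$ the decoder returns $\hat x\in S$ such that*

$$\|x-\hat x\|\le O(\operatorname{dist}(x,S))+\delta\|x\|.$$

*It uses $O(\log\frac1\delta)$ exact Euclidean projections onto $S$ and $O(n\log n\log^2\frac1\delta)$ arithmetic operations.*

## 3 Reduction to sparse recovery

**Notation.** We write $\mathbb B(x,R)$ for a closed ball. Functions $h_1,\dots,h_D:[n]\to[B]$ define $DB$ *buckets*, one for each function and each value. Every coordinate lies in $D$ buckets. We write $v_b$ for the restriction of $v$ to bucket $b$.

A *hash matrix* $A$ has one row for each bucket, supported on that bucket. Its nonzero entries, the *weights*, are independent, symmetric and at most $2$ in magnitude. We use the seminorm

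$$F(v)=\frac{\|Av\|_1}{D\sqrt B}\le\frac{\|Av\|}{\sqrt D}.$$

A random vector $Z$ is *$\kappa$-subgaussian* if $\mathbb E e^{\langle Z,u\rangle}\le e^{\kappa^2\|u\|^2/2}$ for all $u$.

**Hash matrices.** We begin with the standard construction of an expander.

**Lemma 3.1.** *Let $0<\alpha<1$, $B\ge3\Lambda t/\alpha$ and $D\ge2s/\alpha$. There are functions $h_1,\dots,h_D$ such that every set $I$ of at most $t$ coordinates meets at least $(1-\alpha)D|I|$ buckets.*

*Proof.* Choose the functions at random, and expose their values on a set of size $a\le t$ one at a time. Each value repeats an earlier bucket with conditional probability at most $a/B$. By the Chernoff bound, the probability of at least $\alpha Da$ repeats is at most

$$\Big(\frac{ea}{\alpha B}\Big)^{\alpha Da}\le\Big(\frac a{\Lambda t}\Big)^{2sa}.$$

There are at most $(en/a)^a\le(\Lambda^st/a)^a$ such sets. The total failure probability is at most $\sum_{a=1}^t\Lambda^{-sa}<1$. ∎

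**Lemma 3.2.** *Let $A$ be a hash matrix with $DB\ge H$. Let $\dim(T)\le H$, $v_0\in T$, $\rho>0$ and $\beta\ge2$. Except with probability $e^{-\beta^2DB/2}$, every $v\in T\cap\mathbb B(v_0,\rho)$ has $F(v-v_0)\le400\beta\rho$.*

*Proof.* For each $\xi\in\{\pm1\}^{DB}$, the vector $A^\top\xi$ is $2\sqrt D$-subgaussian by Hoeffding's lemma. Apply Fact A.1 to $T-v_0$ with $\sigma=\rho$ and $h=\beta^2DB$. Then take a union bound over $\xi$, and use $\|Au\|_1=\max_\xi\langle A^\top\xi,u\rangle$. ∎

**The matrix.** For the rest of this section, fix functions from Lemma 3.1 with $\alpha=1/8$, $D=16s$ and $B=\lceil24\Lambda t\rceil$. Let the weights be uniform on $[-2,-1]\cup[1,2]$. The next lemma adapts an argument of [BGI+08].

**Lemma 3.3.** *For all outcomes of the weights and all $v$,*

$$\|v\|_1\le2\sqrt B\,F(v)+5\sqrt n\,\tau(v).$$

*Proof.* First let $z$ be $t$-sparse, with its support listed in order of decreasing magnitude. Let $c_i$ count the buckets that the $i$th coordinate shares with earlier ones. Expansion gives $\sum_{i\le a}c_i\le Da/8$ for each $a$. Summation by parts then gives $\sum_ic_i|z_i|\le D\|z\|_1/8$.

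Each entry of $Az$ is, in magnitude, at least its first term minus all the other terms. Hence

$$\|Az\|_1\ge\sum_i(D-3c_i)|z_i|\ge\tfrac58D\|z\|_1.$$

Now let $z$ consist of the $t$ largest coordinates of $v$. The lemma follows from $\|Az\|_1\le\|Av\|_1+2D\|v-z\|_1$ and $\|v-z\|_1\le\sqrt n\,\tau(v)$. ∎

**The tail is visible.** We use [RV15, Theorem 1.2]: if independent variables $X_i$ have densities bounded by $K$, then $\sum_ia_iX_i$ has density bounded by $\sqrt2K/\|a\|$.

**Lemma 3.4.** *There is $K_1\lesssim1$ such that, for all $v$ with $\tau(v)>0$ and all $a>0$,*

$$\Pr[F(v)\le a]\le\big(K_1a/\tau(v)\big)^{4st}.$$

*Proof.* Let $U$ consist of the $M=Dt/4=4st$ buckets with the largest values of $\|v_b\|$. Fewer than $t$ coordinates have under $D/2$ of their buckets outside $U$. Indeed, $t$ such coordinates would meet at most $3Dt/4$ buckets, contradicting expansion. Therefore

$$\sum_{b\notin U}\|v_b\|^2\ge\frac D2\tau(v)^2.$$

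Some bucket outside $U$, and hence every bucket in $U$, has $\|v_b\|^2\ge\tau(v)^2/(2B)$.

The entries $(Av)_b$ for $b\in U$ are thus independent, with densities at most $\sqrt B/\tau(v)$. If $F(v)\le a$, they lie in an $\ell_1$ ball of volume at most $(2eaD\sqrt B/M)^M$. Multiplying these bounds proves the lemma with $K_1=8eB/t$. ∎

**A union bound over the model.** Vectors with a given tail can have arbitrarily large leading coordinates. Lemma 3.3 limits those coordinates enough that we can count them.

**Lemma 3.5.** *Let $\dim(T)\le H$ and $\rho>0$. With probability at least $0.99$, every $v\in T$ with $F(v)\le\rho$ satisfies $\tau(v)\lesssim\rho$ and $\|v\|_1\lesssim\sqrt n\rho$.*

*Proof.* By Lemma 3.3, it suffices to prove the first bound. Let $K_2=10+2\sqrt{B/n}\lesssim1$. For $\lambda\ge16$, define the deterministic set

$$T_\lambda=\{v\in T:\ \lambda\rho<\tau(v)\le2\lambda\rho,\ \ \|v\|_1\le K_2\sqrt n\lambda\rho\}.$$

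By Lemma 3.3, it contains every $v\in T$ that has $F(v)\le\rho$ and $\tau(v)$ in this range.

Given $v\in T_\lambda$, round its $t$ largest coordinates toward zero to multiples of $\lambda\rho/\sqrt t$, and delete the others. This moves $v$ by at most $3\lambda\rho$. By (3), the number of possible results is at most

$$\binom nt2^t\binom{\lfloor K_2\sqrt{nt}\rfloor+t}{t}\le\Big(\frac{2e^2n}t\big(1+K_2\sqrt{n/t}\big)\Big)^t\le K_3^{st}$$

for some $K_3\lesssim1$. A maximal $\rho$-separated subset $N$ of $T_\lambda$ therefore has

$$|N|\le K_3^{st}(9\lambda)^H\le(9K_3\lambda)^{st}.$$

Put $\beta=\lambda^{1/4}$. Suppose that every $v_0\in N$ satisfies both $F(v_0)>401\beta\rho$ and the conclusion of Lemma 3.2. Then $F>\rho$ throughout $T_\lambda$. By Lemmas 3.2 and 3.4, this supposition fails with probability at most

$$(9K_3\lambda)^{st}\Big[\big((401K_1)^4\lambda^{-3}\big)^{st}+e^{-\sqrt\lambda\,st}\Big].$$

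This is at most $2/\lambda$ for all $\lambda\ge\lambda_0$, for a suitable $400\le\lambda_0\lesssim1$. Summing over $\lambda=2^j\lambda_0$, $j\ge0$, gives failure probability at most $0.01$. ∎

*Proof of Theorem 2.1.* Let $x^*$ be a nearest point of $S$ to $x$, and let $T=x-S$. Since $\mathbb E\|Av\|^2=\frac73D\|v\|^2$, with probability $0.99$ we have

$$\|A(x-x^*)\|\le16\sqrt D\operatorname{dist}(x,S).$$

If $x\notin S$, apply Lemma 3.5 with $\rho=32\operatorname{dist}(x,S)$. All $u\in S$ with $\|A(x-u)\|\le\sqrt D\rho$ then satisfy the required bounds. These points form a nonempty compact set, so the minimum is attained. The set also contains every point within a factor $2$ of the minimum.

If $x\in S$, then for each $\rho>0$, with probability $0.99$, all $v\in T\cap\ker A$ have $\|v\|_1\lesssim\sqrt n\rho$. These events decrease as $\rho\downarrow0$. So $T\cap\ker A=\{0\}$ with probability $0.99$, and then $x_1=x$. ∎

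## 4 Upper bound proof

Let $\gamma\in(0,1]$ be a parameter, to be chosen at the end. No implicit constant depends on it.

**Flattening the residual.** With only $O(s)$ tables, Count-Sketch may misestimate some coordinates. The $\ell_1$ bound in Theorem 2.1 controls their total effect.

**Lemma 4.1.** *There is a random matrix with $\lesssim st/\gamma$ rows and column sparsity $6s-1$, and a decoder that maps the sketch of $v$ to a vector $z$, with the following property. Suppose $\tau(v)\le R$ and $\|v\|_1\le\sqrt nR$. With probability $0.99$, the residual $r=v-z$ can be written as $r'+r''$, where*

$$\|r\|\le43R,\qquad\|r'\|_\infty\le3R\sqrt{\gamma/t},\qquad\|r''\|\le30\sqrt\gamma R.\tag{4}$$

*The decoder does not need to know $R$.*

*Proof.* Use $6s-1$ independent tables. Each hashes the coordinates, with random signs, into $B'=\lceil16\Lambda t/\gamma\rceil$ buckets. A table estimates $v_i$ by the value of its bucket times its sign. Let $\tilde v_i$ be the median of these estimates. Let $z$ keep the $\lceil102t/\gamma\rceil$ largest entries of $\tilde v$, or all of them if there are fewer.

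The case $R=0$ is trivial. Otherwise put $\theta=R\sqrt{\gamma/t}$ and $y_1=\theta\sqrt{n/t}$. Consider the probability that one table's error exceeds $y\ge\theta$.

- Treating collisions with the $t$ largest coordinates separately, Chebyshev's inequality bounds it by $t/B'+R^2/(B'y^2)$.
- Markov's inequality bounds it by $\|v\|_1/(B'y)$.

It is therefore at most $\min(1,y_1/y)/(4\Lambda)$. The median errs by more than $y$ only if $3s$ tables do, so

$$\Pr[|\tilde v_i-v_i|>y]\le\Lambda^{-3s}\min(1,y_1/y)^3\qquad(y\ge\theta).$$

Let $E=\{i:|\tilde v_i-v_i|>\theta\}$. Integrating and using (3),

$$\mathbb E\sum_{i\in E}(\tilde v_i-v_i)^2\le3n\Lambda^{-3s}y_1^2\le t\theta^2=\gamma R^2.$$

With probability $0.99$ the sum is at most $100\gamma R^2$, and then $|E|\le100t$.

At most $t+t/\gamma$ entries of $v$ exceed $\theta$ in magnitude. So at most $102t/\gamma$ entries of $\tilde v$ exceed $2\theta$, and all of them are kept. It follows that $|r_i|\le|\tilde v_i-v_i|+2\theta$ for all $i$. Taking $r''$ to be the restriction of $r$ to $E$ gives the last two bounds in (4).

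Finally, at most $104t/\gamma$ coordinates are either kept or among the $t$ largest of $v$. Elsewhere $r=v$. Hence $\|r\|^2\le(104\cdot9+1+900)R^2\le(43R)^2$. ∎

**Estimating inner products.** Flat vectors are known to suit sparse projections [Mat08]. Here only one of the two vectors needs to be flat.

**Lemma 4.2.** *Let $A''$ have $m''=\lceil st/\gamma\rceil$ rows and independent entries, each a random sign with probability $p=\gamma/(\Lambda t)$ and zero otherwise. Let $r$ be a fixed vector satisfying (4). From $A''$ and $A''r$ one can compute odd functions $\mu_1,\mu_2,\ldots:\mathbb R^n\to\mathbb R$ such that, for each fixed $u$ and $j$, except with probability $e^{-2jH}$,*

$$|\mu_j(u)-\langle r,u\rangle|\lesssim\sqrt{j\gamma}\,R\|u\|.$$

*Proof.* If $2jst>m''$, then $j\gamma>1/2$ and $\mu_j=0$ works. Otherwise, for each row $a$, consider

$$\frac{\langle a,r\rangle\langle a,u\rangle}p=\frac1p\sum_ia_i^2r_i'u_i+\frac1p\sum_{i\ne l}a_ia_lr_iu_l+\frac1p\sum_ia_i^2r_i''u_i.$$

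The first term has mean $\langle r',u\rangle$ and variance at most $\|r'\|_\infty^2\|u\|^2/p\le9\Lambda R^2\|u\|^2$. The second has mean zero and variance at most $2\|r\|^2\|u\|^2$. The third has expected magnitude at most $\|r''\|\|u\|$. An average over $q$ rows thus estimates $\langle r,u\rangle$ with expected absolute error $\lesssim(q^{-1/2}+\sqrt\gamma)R\|u\|$.

Form $2jst-1$ disjoint groups of $q=\lfloor m''/(2jst)\rfloor\ge1/(4j\gamma)$ rows, and let $\mu_j(u)$ be the median of the group averages. Each group exceeds $32$ times the error bound with probability at most $1/32$. The median does so with probability at most $(4/32)^{jst}\le e^{-2jH}$. ∎

A few columns of $A''$ may be too dense. A column has more than $6s$ nonzeros with probability at most $(em''p/(6s))^{6s}\le\Lambda^{-6s}\le t/n$. So with probability $0.99$ there are at most $100t$ such columns. We replace them by zero and measure those coordinates directly, using $100t$ extra rows. The decoder can then reconstruct $A''x$. If there are more such columns, we use a zero block and count this as a failure.

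**Combining the candidates.** The last step draws on median-of-means tournaments [LM20], their combination with chaining [BM25], and Q-aggregation [DRZ12].

*Proof of Theorem 2.2.* We first obtain column sparsity $28s$. Stack four independent blocks: the matrices of Theorem 2.1 and Lemma 4.1, the modified $A''$, and one standard Gaussian row $g$. Let $\rho=\operatorname{dist}(x,S)$.

Compute $x_1$ by Theorem 2.1. Apply Lemma 4.1 to $v=x-x_1$, and put $x_2=x_1+z$. Then $r=x-x_2$ satisfies (4) with $R\lesssim\rho$. Compute

$$\sigma=100|\langle g,r\rangle|+\operatorname{dist}(x_2,S).$$

With probability $0.98$ we have $\|r\|\le100|\langle g,r\rangle|\le300\|r\|$, and hence $\max(\rho,\|r\|)\le\sigma\lesssim\rho$. If $\sigma=0$, output $x_2$, which equals $x$.

Otherwise, let $Y$ be a maximal $\gamma\sigma$-separated subset of $S\cap\mathbb B(x_2,2\sigma)$. It is finite, and it contains a point $y_*$ with $\|x-y_*\|\le\rho+\gamma\sigma$. Everything so far is independent of $A''$, and we condition on it.

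*Pairwise comparisons.* Put $\eta=\sqrt\gamma\sigma$. For each $j\ge0$, fix a maximal $2^{-j}\eta$-separated subset of $Y$, and let $P_jy$ be a nearest point of that subset to $y$. For $y,y'\in Y$, let $a\ge1$ be the least integer with $\|y-y'\|\le2^a\eta$. Define

$$w_0=P_0y-P_0y',\qquad w_j=(P_jy-P_{j-1}y)-(P_jy'-P_{j-1}y')\quad(j\ge1).$$

Only finitely many $w_j$ are nonzero, and they sum to $y-y'$. Also $\|w_0\|\le2^{a+1}\eta$ and $\|w_j\|\le6\cdot2^{-j}\eta$ for $j\ge1$. We estimate $\langle x,y-y'\rangle$ by the antisymmetric function

$$\Delta(y,y')=\langle x_2,y-y'\rangle+\sum_{j\ge0}\mu_{6(a+j)}(w_j).$$

Now fix $y'=y_*$. For given $a$ and $j$, the vector $w_j$ is determined by at most two net points in $\mathbb B(y_*,2^{a+1}\eta)$. It therefore has at most $(6\cdot2^{a+j})^{2H}\le e^{5(a+j)H}$ possible values. The bound of Lemma 4.2 holds for all of them, except with probability $\sum_{a\ge1,j\ge0}e^{-7(a+j)H}<0.01$. On this event, there is $K\lesssim1$ such that every $y\in Y$ satisfies

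$$|\Delta(y,y_*)-\langle x,y-y_*\rangle|\le K\sqrt a\,2^a\eta^2\le K2^{3a/2}\eta^2.\tag{5}$$

*The output.* For a distribution $\pi$ on $Y$ with mean $\bar y_\pi$, define

$$\Phi(\pi,y')=\|\bar y_\pi\|^2-\|y'\|^2+\mathbb E_{y\sim\pi}\Big[\tfrac12\|y-y'\|^2-2\Delta(y,y')\Big].$$

This is continuous and convex in $\pi$. Moreover $\mathbb E_{y'\sim\pi}\Phi(\pi,y')=0$, since the variance terms cancel and $\Delta$ is antisymmetric. By the minimax theorem, some $\pi$ has $\Phi(\pi,y')\le0$ for all $y'\in Y$. Output $\hat x=\bar y_\pi$.

Expanding squares gives

$$\|x-\hat x\|^2-\|x-y_*\|^2=\Phi(\pi,y_*)+\mathbb E_{y\sim\pi}\Big[2\big(\Delta(y,y_*)-\langle x,y-y_*\rangle\big)-\tfrac12\|y-y_*\|^2\Big].$$

By the choice of $a$, we have $\|y-y_*\|^2\ge(4^{a-1}-1)\eta^2$. So by (5), the right side is at most

$$\eta^2\max_{a\ge1}\big(2K2^{3a/2}-4^a/8+1/2\big)\lesssim\gamma\rho^2.$$

Hence $\|x-\hat x\|^2\le(1+K'\gamma)\rho^2$ for some $1\le K'\lesssim1$. Choose $\gamma=\epsilon/K'$. The matrix has $\lesssim st/\epsilon$ rows, and the failure probabilities sum to less than $0.1$.

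Finally, suppose the allowed column sparsity is $s_0$. If $s_0<28$, the identity matrix meets the claimed bound. Otherwise use the construction with $s=\min(\lfloor s_0/28\rfloor,\lceil\log(en/H)\rceil)$. Since $H\ge\log n$, we have $st=O(H)$, and (3) gives the claimed number of rows. ∎

## 5 Lower bound proof

*Proof of Theorem 2.3.* Let $q=\lfloor n/k\rfloor\ge64$. A greedy construction gives a $q$-ary code of length $k$, distance at least $k/2$ and size at least $(q/4)^{k/2}$. Encode each symbol by one entry $1/\sqrt k$ in a block of $q$ coordinates. This yields a $1$-separated set $X$ of $k$-sparse unit vectors.

Put $\beta=1/(10(C+1))$. Independently of each other and of $A$, draw a uniform $c\in X$, a uniform signed permutation $\Pi$, and $w\sim N(0,\beta^2I/n)$. Let $x=\Pi c+w$.

With probability at least $2/3$, both (1) and $\|w\|\le4\beta$ hold. Then $\|\hat x-\Pi c\|<1/2$, which identifies $c$ given $\Pi$. By Fano's inequality,

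$$I(c;Ax\mid A,\Pi)\ge\tfrac23\log|X|-\log2\ge\frac k{20}\log\frac nk.\tag{6}$$

For an upper bound, let $b=\min(m,ks)$, and let $J$ be a set of $b$ rows containing the support of $A\Pi c$, chosen by a fixed rule. Revealing $J$ costs at most $\log\binom mb$ nats.

Let $P$ be the orthogonal projection onto the row space of $A$, so that $Ax$ is a function of $Px$. Since $A$ is injective on its row space, $P\Pi c$ lies in a subspace of dimension at most $b$ that is determined by $A$ and $J$. The component of $Px$ orthogonal to this subspace is independent noise. Also $\mathbb E\|P\Pi c\|^2\le m/n$, because $\Pi c$ is isotropic and independent of $A$. The Gaussian channel capacity bound and Jensen's inequality give

$$I(c;Ax\mid A,\Pi)\le b\log\frac{em}b+\frac b2\log\Big(1+\frac m{b\beta^2}\Big)\le2b\log\frac{em}{\beta^2b}.$$

Put $y=k\log(n/k)/(40b)\ge\log(n/k)/(40s)$. Comparing with (6), and using $e^y/y\ge e^{y/2}$,

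$$m\ge\frac{\beta^2}e\,be^y=\frac{\beta^2k\log(n/k)}{40e}\cdot\frac{e^y}y\ge\frac{\beta^2k\log(n/k)}{40e}\Big(\frac nk\Big)^{1/(80s)}.\qquad∎$$

## 6 Decoding with projections

**The matrix.** Let $J=\lceil\log_2(3000/\delta)\rceil$ and $s=J\lceil\log n\rceil$, so that $\Lambda=O(1)$. If $s\ge n$, the identity matrix and one projection prove Theorem 2.4. So assume $s<n$.

Let $A$ be a hash matrix with random $\pm1$ weights, built from Lemma 3.1 with $\alpha=10^{-3}$, $B=\lceil3\Lambda t/\alpha\rceil$ and $D=D_0s$. Here $D_0$ is a large constant. Write $m=DB$, and let $x^*$ be a nearest point of $S$ to $x$.

**The clipped gradient.** Let $K=B/(\alpha^3t)=O(1)$. Given $\sigma>0$, let $\psi$ clip each entry of a vector to $[-M,M]$, where $M=K\sigma/\sqrt B$. Define

$$Z(r)=A^\top\psi(Ar)/D-r.$$

Let $\mathcal R$ be the set of vectors $r=x-y-z$ such that $y\in S\cap\mathbb B(x,\sigma)$, $z$ is $9t$-sparse, $\|z\|\le\sigma$, $\|r\|\le\sigma$ and $\|r\|_\infty\le\sigma/\sqrt t$.

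**Lemma 6.1.** *Fix $\sigma>0$. Except with probability $3e^{-st}$, all $r\in\mathcal R$ and all $u\in S-x^*$ satisfy*

$$\langle Z(r),u\rangle\le(\sigma^2+\|u\|^2)/100.$$

*Proof.* Write $Q=\sigma^2+\|u\|^2$. Let $\zeta>0$ be a small constant, chosen after $K$ and before $D_0$.

*Bias.* Fix $r\in\mathcal R$. For a bucket $b$ containing $i$, write $(Ar)_b=\omega r_i+V$, where $\omega$ is the weight of $i$. Then

$$\mathbb E[\omega\psi(\omega r_i+V)]=\tfrac12\mathbb E[\psi(V+r_i)-\psi(V-r_i)]=\lambda_{ib}r_i,$$

where $0\le1-\lambda_{ib}\le\Pr[|V|+|r_i|>M]\le2\|r_b\|^2/M^2$.

Let $U$ be the set of buckets with $\|r_b\|^2>K\sigma^2/B$. Then $|U|\le DB/K$, and $1-\lambda_{ib}\le2/K\le\alpha$ for $b\notin U$.

Call a coordinate bad if at least $2\alpha D$ of its buckets are in $U$. Any $a\le t$ bad coordinates meet at most $|U|+(1-2\alpha)Da$ buckets. Expansion then forces $a\le|U|/(\alpha D)\le\alpha^2t$. So there are at most $\alpha^2t$ bad coordinates, and $r$ has norm at most $\alpha\sigma$ on them. Every other coordinate has bias at most $3\alpha|r_i|$. Hence $\|\mathbb EZ(r)\|\le4\alpha\sigma$.

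*Fluctuation.* For any $u$, the terms $\psi((Ar)_b)(Au)_b$ are independent across buckets. Each is at most $M|(Au)_b|$ in magnitude, so it has subgaussian norm $O(M\|u_b\|)$. Since $\sum_b\|u_b\|^2=D\|u\|^2$, the vector $Z(r)-\mathbb EZ(r)$ is $O(K\sigma/\sqrt m)$-subgaussian. Apply Fact A.1 with $h=\zeta m$. Except with probability $e^{-\zeta m}$,

$$\langle Z(r),u\rangle\le\big(4\alpha+O(K\sqrt\zeta)\big)Q\qquad\text{for all }u\in S-x^*.\tag{7}$$

*A net.* Put $\nu=\zeta/1602$, and take $\nu\sigma$-nets of the possible $y$ and of the possible $z$. They divide the pairs $(y,z)$ into at most $(3/\nu)^H(3n/\nu)^{9t}=e^{O(st)}$ cells. From each cell that gives a member of $\mathcal R$, choose one such member $r_0$.

For large $D_0$, inequality (7) holds for every $r_0$, except with probability $e^{-st}$. With the same failure probability, the conclusion of Lemma 3.2 holds around every net point $y$, with $\beta=2$ and radius $\nu\sigma$. For $18t$-sparse $w$, we always have $F(w)\le\|w\|_1/\sqrt B\le\|w\|$. So each $r\in\mathcal R$ has a representative $r_0$ with

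$$\|r-r_0\|\le\zeta\sigma,\qquad F(r-r_0)\le\zeta\sigma.$$

*Passing from $r_0$ to $r$.* The vector $\xi=(\psi(Ar)-\psi(Ar_0))/(2M)$ has $\|\xi\|_\infty\le1$ and $\|\xi\|_1\le\zeta m/2$. It is therefore a convex combination of vectors $\xi'\in\{0,\pm1\}^m$ with at most $\zeta m$ nonzeros. There are at most $(2e/\zeta)^{\zeta m}\le e^{\sqrt\zeta m}$ of these, and each $A^\top\xi'$ is $\sqrt D$-subgaussian.

Apply Fact A.1 to each of them with $h=2\sqrt\zeta m$. Except with probability $e^{-\sqrt\zeta m}\le e^{-st}$, for all $r$ and $u$,

$$\langle Z(r)-Z(r_0),u\rangle=\frac{2M}D\langle A^\top\xi,u\rangle-\langle r-r_0,u\rangle\le\big(O(K\zeta^{1/4})+\zeta\big)Q.$$

Adding (7) for $r_0$ and taking $\zeta$ small proves the lemma. ∎

*Proof of Theorem 2.4.* Stack $A$, a Gaussian row $g$, and $J$ independent Count-Sketches. Each Count-Sketch has $O(\log n)$ tables of $O(t)$ buckets. It estimates all coordinates of a fixed $v$ to within $\|v\|/(3\sqrt t)$, except with probability $1/(100n)$ [CCF02]. In total there are $O(st)=O(H+s)$ rows, and the column sparsity is $O(s)$.

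Let $y_0$ be a projection of $0$ onto $S$, and let $\sigma_j=2^{-j}\cdot100|\langle g,x-y_0\rangle|$. If $\sigma_0=0$, output $y_0$. Otherwise do the following for $j=0,\dots,J-1$, with $\sigma=\sigma_j$.

1. Estimate $x-y_j$ from the next Count-Sketch. Shrink each estimate toward zero by $2\sigma/(3\sqrt t)$, stopping at zero, to obtain $z$.
2. Let $y_{j+1}$ be a projection onto $S$ of $y_j+z+A^\top\psi(A(x-y_j-z))/D$.
3. If $\|y_{j+1}-y_j\|>2\sigma$, stop and output $y_j$.

If the loop finishes, output $y_J$. Each round takes one projection and $O(ns)$ operations.

Let $\rho=\operatorname{dist}(x,S)$. With probability $0.98$,

$$\|x-y_0\|\le\sigma_0\le300\|x-y_0\|\le300(2\|x\|+\rho).$$

Condition on $g$. Each Count-Sketch is independent of the vector it is applied to. So with probability $0.98$, all of them succeed and Lemma 6.1 holds at all $J$ scales.

Suppose that $\|x-y_j\|\le\sigma$ and $\sigma\ge100\rho$. Each $z_i$ lies between $0$ and $(x-y_j)_i$, and it vanishes unless $|(x-y_j)_i|>\sigma/(3\sqrt t)$. Also $r=x-y_j-z$ has $\|r\|_\infty\le\sigma/\sqrt t$. Hence $r\in\mathcal R$.

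The point projected in step 2 is $x+Z(r)$, and $y_{j+1}$ is at least as close to it as $x^*$ is. For $u=y_{j+1}-x^*$, this gives

$$\|u\|^2\le2\langle x-x^*+Z(r),u\rangle\le0.03(\sigma^2+\|u\|^2).$$

Thus $\|x-y_{j+1}\|\le\sigma/2$, and the algorithm does not stop in this round.

Let $j^*$ be the first index with $\sigma_j<100\rho$, or $J$ if there is none. By induction, the algorithm reaches $y_{j^*}$, and $\|x-y_{j^*}\|\le\sigma_{j^*}$. All later accepted steps move a total distance of at most $4\sigma_{j^*}$. The final error is at most $5\sigma_{j^*}\le500\rho+\delta\|x\|$. ∎

## A Chaining inequality

**Fact A.1.** *Let $Z$ be $\kappa$-subgaussian. Let $0\in T$, $\dim(T)\le H$, $h\ge H\ge1$ and $\sigma>0$. Except with probability $e^{-h}$,*

$$|\langle Z,u\rangle|\le100\kappa\sqrt h\,(\sigma+\|u\|^2/\sigma)\qquad\text{for all }u\in T.$$

*Proof.* This is standard chaining. Fix $R>0$. For $j\ge1$, take a maximal $2^{-j}R$-separated subset of $T\cap\mathbb B(0,R)$, and use $\{0\}$ for $j=0$. Every $u\in T\cap\mathbb B(0,R)$ is a sum of increments between successive sets. The $j$th increment has norm at most $3\cdot2^{-j}R$ and takes at most $(3\cdot2^j)^{2H}\le e^{4jh}$ values.

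A fixed $w$ has $|\langle Z,w\rangle|\le4\kappa\sqrt{jh}\|w\|$, except with probability $2e^{-8jh}$. A union bound shows that, except with probability $e^{-3h}$, we have $|\langle Z,u\rangle|\le24\kappa\sqrt hR$ on $T\cap\mathbb B(0,R)$.

Apply this for every $l\ge1$, with $R=2^l\sigma$ and with $lh$ in place of $h$. The failure probabilities sum to at most $e^{-h}$. For the least $l\ge1$ with $\|u\|\le2^l\sigma$, we have $\sqrt l\,2^l\le4\max(1,\|u\|^2/\sigma^2)$, which gives the claim. ∎
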